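# Implicit Bias of Gradient Descent for Rank-1 Linear Networks: A Short Proof from the First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized network can fit its training data in many ways, and the optimizer decides among them. For balanced rank-1 linear networks of any depth and initialization scale, Lyu and Zhu showed that gradient flow selects the interpolator minimizing an explicit potential. This paper proves their main theorem in a few lines. The gradient of the potential is, up to a fixed sign, the displacement of the first-layer vector, which moves only in the span of the data. No evolution equation for the predictor, Hessian, matrix inverse or change of time is needed. The same idea covers standard linear networks. For stochastic gradient flow, it shows that the published potential needs correction and gives an exact replacement.

## 1 Introduction

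Gradient descent (GD) and stochastic gradient descent (SGD) favor particular solutions of zero training error even without a regularizer. Deep linear networks are among the few models for which this *implicit bias* can be described exactly. Lyu and Zhu [8] studied the rank-1 linear network

$$f(x;u,v)=w_L^TW_{L-1}\cdots W_1x=\theta^Tx,\qquad W_k=u_kv_k^T. \tag{1}$$

Their main theorem [8, Theorem 1] identifies a potential $V$ that the limit of gradient flow (GF) minimizes among all interpolators.

The potential is simple: a power of $\|\theta\|$ minus a linear term. Its derivation is longer. One finds a closed differential equation for $\theta$, inverts the matrix in that equation, rescales time, and matches the result with the Hessian of a radial function. This suggests a question: *can the potential be read directly from the weights?*

**Our contributions.** We show that it can.

- For GF, we prove [8, Theorem 1] at full strength from the identity $\nabla V(\theta(t))=\pm(v_1(t)-v_1(0))$ (Theorem 1). A matrix version of the argument proves the companion result for standard networks (Theorem 2).
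- For stochastic gradient flow (SGF), we find that the noise destroys the balance between layers, and that [8, Theorem 3] does not hold as stated. The first layer still determines a potential, namely the GF potential for a shrunken initialization (Theorem 3). The GF proofs do not depend on this part.

**Organization.** Section 2 fixes the setting. Sections 3 and 4 treat GF and SGF, and Section 5 concludes. The Appendix contains all proofs, starting with that of the main theorem in A.1.

### Related Works

Azulay et al. [3] introduced the time-warped mirror flow method and obtained the potential for two layers. The deep results of Lyu and Zhu [8] and of Kunin et al. [7, Appendix B.2] follow this method. The most economical version we know is that of Vega et al. [11, Section 3], for two layers, who also prove convergence. They verify the Hessian identity rather than solve it, and deduce that the projection of $\theta/\|\theta\|^{1/2}$ onto the kernel of the data is conserved. All these proofs pass through the equation for $\dot\theta$ and the Hessian of the potential.

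Our two ingredients are known. Conservation of balance is due to Arora et al. [2] and Du et al. [4], and the matrix-root identity in Appendix A.2 also comes from [2]. The confinement of first-layer updates to the span of the data appears in [5, 9, 12], where it serves to reach or approach the minimum-norm solution. Advani and Saxe [1] reduced aligned deep linear networks to one scalar and one vector, as we do in Appendix B.1. Our observation is that these ingredients already give the optimality condition for $V$, at every initialization scale.

For SGD, Pesme et al. [10] showed that noise reduces the effective initialization of diagonal networks, and Ziyin et al. [13] studied how it changes the balance between layers.

## 2 Preliminaries and Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. For an integer $N\ge1$, the function $\frac{N}{N+1}\|\theta\|^{(N+1)/N}$ is strictly convex and continuously differentiable, since its exponent exceeds one. Its gradient is

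$$\psi_N(\theta)=\frac{\theta}{\|\theta\|^{(N-1)/N}},\qquad\text{the inverse of the map }z\mapsto\|z\|^{N-1}z. \tag{2}$$

Here and below, this quotient is read as $0$ at $\theta=0$.

**Over-parameterized regression.** The data are $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, with no assumption on the rank of $X$. The loss is $\mathcal L(\theta)=\frac1n\|X\theta-y\|^2$. Its gradient $\nabla\mathcal L(\theta)=\frac2nX^T(X\theta-y)$ lies in the span of the data,
$$S=\operatorname{range}(X^T)=(\ker X)^\perp.$$

An *interpolator* is a solution of $X\theta=y$. Let $F$ be strictly convex and differentiable, and let $\bar\theta$ be an interpolator with $\nabla F(\bar\theta)\in S$. Every other interpolator $\theta$ has $\theta-\bar\theta\in\ker X$, so

$$F(\theta)>F(\bar\theta)+\langle\nabla F(\bar\theta),\theta-\bar\theta\rangle=F(\bar\theta). \tag{3}$$

**Rank-1 deep linear networks.** Put $v_L=w_L$. The network (1) has the $2L-1$ parameter vectors $v_1,u_1,v_2,\dots,u_{L-1},v_L$, and

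$$\theta=\xi v_1,\qquad \xi=\prod_{k=1}^{L-1}\langle v_{k+1},u_k\rangle. \tag{4}$$

We write $\xi_k$ for the same product with its $k$-th factor omitted. Empty products equal $1$.

**Definition 1** (Balanced initialization [8]). *The network is balanced at initialization if, for each $k\in\{1,\dots,L-1\}$, there is a sign $\sigma_k\in\{\pm1\}$ such that*
$$v_{k+1}(0)=\sigma_ku_k(0),\qquad \|u_k(0)\|=\|v_1(0)\|.$$

In [8] this is expressed by asking for equal norms and a squared cosine of one between $v_{k+1}(0)$ and $u_k(0)$. The equality case of the Cauchy–Schwarz inequality gives the form above. We set $\sigma=\prod_k\sigma_k$.

## 3 Implicit Bias of GD for Rank-1 and Standard Nets

### 3.1 Implicit bias of GF for rank-1 linear networks

Under GF, each parameter vector $p$ follows $\dot p=-\nabla_p\mathcal L$. As in [8], let
$$\Omega_L=\frac{2L}{2L-1},\qquad\lambda_L=\frac{2L-2}{2L-1}.$$

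**Theorem 1** (GF for rank-1 networks; [8, Theorem 1]). *Run GF on a rank-1 network of depth $L\ge1$ from a balanced initialization, and suppose that $\theta(t)$ tends to an interpolator $\theta(\infty)$. Then $\theta(\infty)$ is the unique minimizer, subject to $X\theta=y$, of*
$$V(\theta)=\frac1{\Omega_L}\|\theta\|^{\Omega_L}-\theta^T\frac{\theta(0)}{\|\theta(0)\|^{\lambda_L}}. \tag{5}$$

**Role of the first layer.** Balance makes each inner product in (4) equal to $\pm\|v_1\|^2$, so $\theta=\sigma\|v_1\|^{2L-2}v_1$. The map $\psi_{2L-1}$ undoes exactly this power. Therefore

$$\nabla V(\theta(t))=\sigma\big(v_1(t)-v_1(0)\big). \tag{6}$$

The right side lies in $S$, and (3) applies. Appendix A.1 gives the full proof, including the persistence of balance.

**Comparison with the mirror flow proof.** The proof in [8, Appendices C.1–C.2] also starts from balance and ends with first-order optimality. Everything between these two steps is replaced by the substitution (6). We never differentiate $\psi_N$, so its singularity at the origin needs no attention. We also need no Lagrange multipliers defined by integrals over infinite time.

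### 3.2 Comparison with standard linear networks

A standard network has $\theta^T=W_L\cdots W_1$, where $W_L$ is a row vector and GF acts on the matrices $W_k$.

**Theorem 2** (GF for standard networks; [8, Theorem 2]). *Run GF on a standard network with $W_{k+1}^T(0)W_{k+1}(0)=W_k(0)W_k^T(0)$ for all $k<L$, and suppose that $\theta(t)$ tends to an interpolator $\theta(\infty)$. Then $\theta(\infty)$ is the unique minimizer, subject to $X\theta=y$, of*
$$V_{std}(\theta)=\frac L{L+1}\|\theta\|^{\frac{L+1}L}-\theta^T\frac{\theta(0)}{\|\theta(0)\|^{\frac{L-1}L}}.$$

Here the first layer satisfies $W_1^TW_1=\psi_L(\theta)\psi_L(\theta)^T$, which takes the place of (6). See Appendix A.2.

**Remark.** As noted in [8], a rank-1 network is a standard network with the $2L-1$ layers $v_1^T,u_1,v_2^T,\dots,v_L^T$. Definition 1 implies the balance condition of Theorem 2 for these layers. Appendix A.2 is thus a second, independent proof of Theorem 1.

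## 4 Implicit Bias of SGD for Rank-1 Linear Networks

**Continuous modelling of SGD.** Let $\eta>0$ be the learning rate, $b$ the batch size and $B_t$ a standard Brownian motion in $\mathbb R^n$. Set
$$dZ=-\nabla\mathcal L(\theta)\,dt+2\sqrt{\frac{\eta\mathcal L(\theta)}{nb}}\,X^TdB_t.$$
The SGF of [8, Eqs. (9), (10) and (75)] is the Itô system

$$dv_1=\xi\,dZ,\qquad du_k=\xi_kv_{k+1}\langle v_1,dZ\rangle,\qquad dv_{k+1}=\xi_ku_k\langle v_1,dZ\rangle. \tag{7}$$

Since $\sqrt{\mathcal L}=\|X\theta-y\|/\sqrt n$, the coefficients are locally Lipschitz. Such a system has a pathwise unique strong solution up to its explosion time [6, Chapter IV]. The statements below hold almost surely, before that time. We write $P_\perp(\theta)=I-\theta\theta^T/\|\theta\|^2$.

**Theorem 3** (SGF for rank-1 networks). *Let $L\ge2$, and run (7) from a balanced initialization with $\theta(0)\ne0$. Define*
$$\kappa(t)=\left(\frac{\|u_1(t)\|}{\|v_1(t)\|}\right)^{\lambda_L},\qquad V_\kappa(\theta)=\frac1{\Omega_L}\|\theta\|^{\Omega_L}-\kappa\,\theta^T\frac{\theta(0)}{\|\theta(0)\|^{\lambda_L}}.$$

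1. *We have $0<\kappa(t)\le1$. If $\mathcal L(\theta)\operatorname{tr}(P_\perp(\theta)X^TX)>0$ at initialization, then $\kappa(t)<1$ for all $t>0$.*
2. *At all times, $\nabla V_{\kappa(t)}(\theta(t))\in S$.*
3. *On the event that $\theta(t)$ tends to an interpolator as $t\to\infty$, this limit is the unique minimizer of $V_{\kappa_\infty}$ subject to $X\theta=y$, where $\kappa_\infty=\liminf_{t\to\infty}\kappa(t)$.*

**Effects of initialization.** The function $V_\kappa$ is the GF potential for the initialization $\kappa^{2L-1}\theta(0)$. Lyu and Zhu argued qualitatively, for $L\to\infty$, that noise weakens the influence of the initialization, and they observed this in experiments. The following corollary proves it at every depth $L\ge2$, as a non-strict comparison.

**Corollary 3.1.** *Every interpolating limit of SGF in Theorem 3 lies on the segment joining the minimum-norm interpolator to the interpolator that minimizes $V$.*

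**Comparison with the published potential.** The derivation of [8, Theorem 3] assumes that SGF preserves balance [8, Appendix D.2]. That would force $\kappa\equiv1$, contrary to part 1 above. Appendix B.3 shows that the stated conclusion fails as well, which is why we prove a corrected statement.

## 5 Discussion & Conclusion

In a balanced linear network with one output, the mirror variable $\psi_N(\theta)$ is already present among the weights: it is the first layer. The implicit bias of GF then has the same explanation as in ordinary least squares, namely that updates stay in the span of the data. Sampling noise changes the relation between the first layer and the mirror variable by a single scalar.

**Limitation.** Like the corresponding theorems in [8], our descriptions of the limit assume convergence to an interpolator. The factor $\kappa_\infty$ depends on the random path, and we do not determine its distribution.

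# Appendix

**Organization of Appendix.** Appendix A proves the results on GF, and Appendix B proves those on SGF.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

*Proof.* Each parameter vector $p$ enters $\theta$ linearly, so
$$\frac{d}{dt}\|p\|^2=-2\langle p,\nabla_p\mathcal L\rangle=-2\langle\theta,\nabla\mathcal L(\theta)\rangle.$$
This does not depend on $p$, so all the norms remain equal.

Next, $\dot u_k=c_kv_{k+1}$ and $\dot v_{k+1}=c_ku_k$ with the same scalar $c_k=-\xi_k\langle v_1,\nabla\mathcal L(\theta)\rangle$. The difference $\delta=v_{k+1}-\sigma_ku_k$ therefore solves $\dot\delta=-\sigma_kc_k\delta$ with $\delta(0)=0$, and stays zero.

Together these give $\langle v_{k+1},u_k\rangle=\sigma_k\|v_1\|^2$, so $\theta=\sigma\|v_1\|^{2L-2}v_1$ at all times. By (2),
$$\nabla V(\theta(t))=\psi_{2L-1}(\theta(t))-\psi_{2L-1}(\theta(0))=\sigma\big(v_1(t)-v_1(0)\big).$$
This vector lies in $S$, because $\dot v_1=-\xi\nabla\mathcal L(\theta)\in S$. By continuity $\nabla V(\theta(\infty))\in S$, and (3) proves the theorem. $\square$

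### A.2 Proof of Theorem 2

*Proof.* The flow is $\dot W_k=-(W_L\cdots W_{k+1})^T\,\nabla\mathcal L(\theta)^T\,(W_{k-1}\cdots W_1)^T$, so $W_{k+1}^T\dot W_{k+1}=\dot W_kW_k^T$. Adding the transpose shows that $W_{k+1}^TW_{k+1}=W_kW_k^T$ persists for all time. Hence $W_k^T(W_{k+1}^TW_{k+1})^jW_k=(W_k^TW_k)^{j+1}$ for every $j\ge1$. Applying this from the middle outward gives
$$\theta\theta^T=W_1^T\cdots W_L^TW_L\cdots W_1=(W_1^TW_1)^L.$$
With $z=\psi_L(\theta)$, we also have $\theta\theta^T=(zz^T)^L$ by (2). Positive semidefinite $L$-th roots are unique, so $W_1^TW_1=zz^T$.

Let $h\in\ker X$. Then $\dot W_1h=0$, so $\langle z,h\rangle^2=\|W_1h\|^2$ is constant. Being continuous in time, $\langle z,h\rangle$ is itself constant. Thus $\nabla V_{std}(\theta(t))=z(t)-z(0)\in S$. Let $t\to\infty$ and apply (3). $\square$

## B Proofs for Section 4

Throughout, $m=2L-2\ge2$, $\lambda=\lambda_L=m/(m+1)$ and $\psi=\psi_{2L-1}$. We write $\Pi$ for the orthogonal projection onto $\ker X$.

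### B.1 Proof of Theorem 3

*Proof.* **Reduction to a scalar and a vector.** Let $(a,z)\in\mathbb R\times\mathbb R^d$ solve

$$da=a^{m-1}\langle z,dZ\rangle,\qquad dz=a^m\,dZ,\qquad \theta=a^mz, \tag{8}$$

with $a(0)=\|v_1(0)\|>0$ and $z(0)=\sigma v_1(0)$. Set
$$v_1=\sigma z,\qquad u_k=\frac{a}{a(0)}u_k(0),\qquad v_{k+1}=\sigma_ku_k.$$
These vectors have $\xi=\sigma a^m$ and $\xi_k=\sigma\sigma_ka^{m-2}$, and substitution shows that they solve (7). By uniqueness they are the SGF.

Moreover, $da=a\,dY$ with $Y=\int_0^t a^{m-2}\langle z,dZ\rangle$. Hence $a=a(0)\exp(Y-\frac12[Y])>0$, where $[Y]$ is the quadratic variation. In particular $\|u_1\|=a$.

**The imbalance.** Let $\Sigma=\frac{4\eta\mathcal L}{nb}X^TX$ be the covariance rate of $Z$, and let $\Delta=\|z\|^2-a^2$. In Itô's formula for $\Delta$, the two terms $2a^m\langle z,dZ\rangle$ cancel. What remains is
$$\dot\Delta=a^{2m}\operatorname{tr}\Sigma-a^{2m-2}z^T\Sigma z=\beta-\gamma\Delta,$$
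where
$$\beta=a^{2m-2}\big(\|z\|^2\operatorname{tr}\Sigma-z^T\Sigma z\big),\qquad\gamma=a^{2m-2}\operatorname{tr}\Sigma.$$
We have $\beta\ge0$ because $\Sigma$ is positive semidefinite. Since $\Delta(0)=0$,
$$\Delta(t)=\int_0^t\beta(s)\exp\Big(-\int_s^t\gamma(r)\,dr\Big)ds\ge0.$$
Thus $\|z\|\ge a>0$, and $\kappa=(a/\|z\|)^\lambda\in(0,1]$. The extra hypothesis in part 1 says that $\beta(0)>0$. As $\beta$ is continuous, it gives $\Delta(t)>0$, and so $\kappa(t)<1$, for all $t>0$.

**The potential.** Since $m(1-\lambda)=\lambda$, we have $\psi(\theta)=\psi(a^mz)=\kappa z$. Also $z(t)-z(0)\in S$, because $Z$ moves in $S$. Therefore

$$\nabla V_{\kappa(t)}(\theta(t))=\psi(\theta(t))-\kappa(t)\psi(\theta(0))=\kappa(t)\big(z(t)-z(0)\big)\in S, \tag{9}$$

which is part 2. For part 3, pass to the limit along times at which $\kappa(t)\to\kappa_\infty$, and apply (3). $\square$

### B.2 Proof of Corollary 3.1

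*Proof.* Let $\theta_{\ell_2}\in S$ be the minimum-norm interpolator. For $\kappa\in[0,1]$, the function $V_\kappa$ is coercive and strictly convex. It therefore has a unique constrained minimizer $\theta_{\ell_2}+q_\kappa$, with $q_\kappa\in\ker X$. First-order optimality gives
$$\Pi\psi(\theta_{\ell_2}+q_\kappa)=\kappa\,\Pi\psi(\theta(0)).$$
The left side points along $q_\kappa$ and has length $\phi(\|q_\kappa\|)$, where $\phi(0)=0$ and
$$\phi(\rho)=\rho\,\big(\|\theta_{\ell_2}\|^2+\rho^2\big)^{-\lambda/2}\quad\text{for }\rho>0.$$
The logarithmic derivative of $\phi$ is at least $(1-\lambda)/\rho>0$, so $\phi$ is strictly increasing. Hence $q_\kappa$ is a nonnegative multiple of $\Pi\theta(0)$ whose length is nondecreasing in $\kappa$. It lies on the segment from $q_0=0$ to $q_1$, and $V_1=V$. $\square$

### B.3 Failure of the published SGF formula

The potential in [8, Theorem 3] has gradient
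$$\psi(\theta)+\epsilon\Big(\psi(\theta(0))-\int_0^tc(s)\psi(\theta(s))\,ds\Big),\qquad c=\frac{2\lambda\eta}{nb}\,\mathcal L\operatorname{tr}\big(P_\perp(\theta)X^TX\big)\|\theta\|^{2\lambda-2}.$$
The sign is $\epsilon=1$ in its statement [8, Eq. (12)] and $\epsilon=-1$ at the end of its proof [8, Eq. (112)]. We rule out both.

Take $L\ge2$, $X\ne0$, and a balanced initialization with $\theta(0)\notin S$ and $\mathcal L(\theta(0))>0$. Then $c\ge0$ and $c(0)>0$. According to [8, Eq. (11)], the gradient above, evaluated at $\theta(t)$, has constant projection onto $\ker X$. By (9), $\Pi\psi(\theta(t))=\kappa(t)\Pi\psi(\theta(0))$, so this would give

$$\kappa(t)-1=\epsilon\int_0^tc(s)\kappa(s)\,ds. \tag{10}$$

Now multiply every parameter vector by $2$, replace $(X,y)$ by $(2^{-m}X,\,2y)$, and keep the same Brownian motion. The residual $X\theta-y$ doubles and $dZ$ is multiplied by $2^{1-m}$. By (8), the doubled path is the SGF of the new problem.

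This change leaves $\kappa$ unchanged and multiplies $c$ by $2^2\cdot2^{-2m}\cdot2^{-2}=4^{-m}$. The integral in (10) is positive for $t>0$, so (10) cannot hold for both problems.

Likewise, on a path converging to an interpolator, the limit formula of [8, Theorem 3] would give $\kappa_\infty+\epsilon=\epsilon\int_0^\infty c\kappa\,ds$. This also fails for at least one of the two problems.
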